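# ON THE CONVERGENCE OF MOMENTS OF ESTIMATORS WHEN THE OBSERVATIONS ARE DEPENDENT AND THE DIMENSION IS UNBOUNDED

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We consider dependent observations whose parameter lies in a bounded subset of a Hilbert space. Errors are measured on a scale $r_n\to\infty$ fixed by one covering number. On each stretch of the sample we assume an upper bound on pairwise Kullback–Leibler divergences and an exponential lower bound on pairwise Hellinger processes, both with the constants of Gaussian white noise. For every prior, all moments of the error of the posterior mean then agree, in prior mean, with those in white noise, except at sample sizes where the Gaussian Bayes risk jumps. Any accuracy attained with probability bounded away from zero in either model is attained in both with all moments, uniformly in the parameter, after an arbitrarily small proportional increase of the sample. For convex parameter sets this determines the minimax moment of each order $m$ up to $o(r_n^m)$. A mixed normal version is proved for scalar random information, under a continuity condition which holds for finite-dimensional log-concave priors.

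## 1. Introduction

Jeganathan (1982) extended the results of Ibragimov and Khasminskii on the convergence of moments of estimators to dependent observations, mixed normal limits and parameters in $R^k$. He argued that such results ought not to depend on the dimension. He also asked how far they extend beyond independent observations. His large deviation assumption was later derived under general conditions by Yoshida (2011). In all this work $k$ is fixed.

For unbounded dimension, three kinds of results are available.

The first gives rates of convergence in great generality, but not the constants (Birgé, 1983; Yang and Barron, 1999; Ghosal and van der Vaart, 2007).

The second gives constants in special situations. Portnoy (1988) and Spokoiny (2012) treat smooth likelihoods which admit a quadratic expansion uniformly in the parameter. Pinsker's (1980) theorem on ellipsoids has been carried over to other models one at a time, for instance by Efromovich and Pinsker (1982) and Dalalyan and Kutoyants (2002). Tsybakov (1997) extended it to other losses in white noise.

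The third is asymptotic equivalence with white noise (Nussbaum, 1996; for dependent observations, Grama and Neumann, 2006, and Dalalyan and Reiß, 2007). Equivalence transfers risks for bounded losses and requires smoothness. Even for independent observations it fails on Hölder classes of exponent $1/2$ or less (Brown and Zhang, 1998; see also Ray and Schmidt-Hieber, 2018).

We show that the moments of estimation errors behave as in white noise without any uniform expansion of the likelihood, and whether or not the experiments are equivalent. Our assumptions (A.1)–(A.3) fix a scale $r_n\to\infty$ and compare divergences between pairs of parameter values with their Gaussian values. They involve no differentiability and no mixing coefficient. One consequence is that, for every convex parameter set and every $m>0$,

$$\inf_S\sup_\theta E_\theta\|S-\theta\|^m=R_n^{m/2}+o(r_n^m),$$

where $R_n$ is the minimax mean square error in white noise. For general sets we compare whole risk functions, and for general priors we compare the errors of the Bayes estimators themselves.

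The method is to give the statistician both the sample, up to a time $s$, and an independent white noise observation, up to a time $u$. The logarithm of the posterior density at the true parameter grows in each direction at half the squared error of the posterior mean. It is therefore asymptotically a function of $s+u$. It follows that the errors in the two experiments have nearly the same length, although they are conditionally independent. The main step is Lemma 2, which establishes this rate of growth for a long stretch of dependent observations.

Several ingredients are borrowed. The relation between information and mean square error in Gaussian noise is due to Duncan (1970) and Guo, Shamai and Verdú (2005), and its pathwise form to Venkat and Weissman (2012). Gaussian replacement in the mutual information is known for matrix models with conditionally independent entries (Krzakala, Xu and Zdeborová, 2016). Aishwarya and Li (2024) compare the information in two Gaussian experiments through pairwise distances. A small Gaussian side observation is used to obtain concentration by Barbier (2021) and El Alaoui and Montanari (2022). We also use decoupling through mutual information (Xu and Raginsky, 2017), the covering bound of Yang and Barron (1999), and the median device of Nemirovski and Yudin (1983).

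The results have limits. Since $r_n\to\infty$, they complement the fixed-dimensional theory and do not contain it. The estimators of Theorems 3 and 4 come from the minimax theorem and are not explicit. We do not treat maximum probability or maximum likelihood estimators; the latter can have the wrong rate on large parameter sets (Birgé and Massart, 1993).

Section 2 states the assumptions. Section 3 studies the integrated likelihood, and Section 4 contains the results on moments. Section 5 gives conditions on the densities which imply the assumptions. It applies them to Markov chains with transition densities of any positive smoothness, and to stochastic regression with $o(n)$ parameters, in both cases over shrinking neighbourhoods.

## 2. Assumptions

Everything below may depend on an index $n$, which is usually suppressed. Limits are taken as $n\to\infty$.

The parameter set $\Theta$ is a bounded Borel subset of a separable Hilbert space with norm $|\cdot|$. Its elements are normalised parameters, such as $\sqrt n$ times a deviation from a fixed model. Errors are measured by $\|x\|=|Ax|$, where $A$ is any linear operator of norm at most one.

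The observations $X_1,X_2,\dots$ take values in standard Borel spaces, and $\mathcal A_j=\sigma(X_1,\dots,X_j)$. Under $P_\theta$, the conditional distribution of $X_j$ given $\mathcal A_{j-1}$ has a positive, jointly measurable density $f_j(\theta)$ with respect to a measure $\mu_j$. This measure may depend on the past, but not on $\theta$. Define the $\mathcal A_{j-1}$-measurable quantities

$$K_j(\theta,\varphi)=\int f_j(\theta)\log\frac{f_j(\theta)}{f_j(\varphi)}\,d\mu_j,$$

$$H_j^\delta(\varphi,\psi)=4\int\big[f_j^{1/2}(\varphi)-f_j^{1/2}(\psi)\big]^2\,I\Big(\Big|\log\frac{f_j(\varphi)}{f_j(\psi)}\Big|\le\delta\Big)\,d\mu_j .$$

Let $\tau(t)$, $t\ge0$, be a nondecreasing family of bounded stopping times with $\tau(0)=0$; usually $\tau(t)=\lfloor nt\rfloor$. Put $\mathcal F_t=\mathcal A_{\tau(t)}$, and let $\mathcal E(t)$ be the experiment in which $\mathcal F_t$ is observed. The *stage* $(s,t]$ consists of the indices $\tau(s)<j\le\tau(t)$.

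(A.1): There are numbers $r=r_n\to\infty$ and a constant $C$ such that $\Theta$ can be covered by $\exp(Cr^2)$ balls of radius $Cr$.

For every fixed $0\le s<t$ and $0<\eta\le1/16$, we further assume that there is an $\mathcal F_t$-measurable $\zeta\ge0$ with

$$\sup_\theta E_\theta\zeta^m=o(r^{2m})\qquad\text{for every }m\ge1,$$

such that the next two conditions hold for large $n$ and all $\theta,\varphi,\psi\in\Theta$. Here $K$ and $H$ are the sums of $K_j$ and $H_j^{\eta^2}$ over the stage $(s,t]$.

(A.2):
$$E_\theta[K(\theta,\varphi)\mid\mathcal F_s]\le\tfrac12(1+\eta)(t-s)|\theta-\varphi|^2+E_\theta[\zeta\mid\mathcal F_s].$$

(A.3):
$$E_\theta\Big[\exp\Big\{\eta^{-1}\big[(1-\eta)(t-s)|\varphi-\psi|^2-H(\varphi,\psi)-\zeta\big]\Big\}\Bigm|\mathcal F_s\Big]\le1 .$$

The conditional expectations are computed from the densities, and the inequalities are required for every value of the past.

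*Remark:* The covering condition in (A.1) only fixes the scale. It always holds when $r$ is the diameter of $\Theta$. For the usual nonparametric classes it holds when $r$ is the minimax rate. Our results are informative when the Gaussian risk is of order $r^2$.

The Gaussian experiment $\mathcal G(t)$ consists in observing

$$Y_u=u\theta+W_u,\qquad 0\le u\le t,$$

where the coordinates of $W$ in an orthonormal basis are independent Brownian motions.

## 3. Behaviour of the integrated likelihood

Let $\pi=\pi_n$ be an arbitrary sequence of priors. Draw $\theta$ from $\pi$, draw the observations from $P_\theta$, and let $W$ be independent of both. The symbol $E$ refers to this joint distribution.

For $p=(s,u)$, let $\nu_p$ be the posterior distribution given $\mathcal F_s$ and $(Y_v)_{v\le u}$, and let $\bar\theta(p)$ be its mean. Set

$$M(p)=E|\bar\theta(p)-\theta|^2,\qquad \iota(p)=\log\frac{d\nu_p}{d\pi}(\theta).$$

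The function $M$ is nonincreasing in each argument. The variable $-\iota(t,0)$ is the logarithm of the integrated likelihood ratio

$$\int\prod_{j\le\tau(t)}[f_j(\varphi)/f_j(\theta)]\,\pi(d\varphi),$$

and $-\iota(0,t)$ is its Gaussian counterpart. We write $B(t)=M(0,t)$ for the Gaussian Bayes risk.

**Theorem 1:** *Suppose that* (A.1)–(A.3) *hold. For fixed $t>0$ and $u\ge0$, uniformly over all priors,*

$$E|\iota(t,u)-\iota(0,t+u)|=o(r^2).\tag{1}$$

*Moreover, for fixed $0<h<t$,*

$$B(t+u+h)-o(r^2)\le M(t,u)\le B(t+u-h)+o(r^2).\tag{2}$$

The proof rests on three lemmas.

**Lemma 1:** *Let $0<\eta\le1/16$ and $D(a,b)=(\sqrt a-\sqrt b)^2I(|\log(a/b)|\le\eta^2)$. If $f,f'$ are independent copies of a positive integrable random variable, then*

$$(1-\eta)ED(f,f')\le\min\big\{E[f\log(f/Ef)],\ Ef-\exp(E\log f)\big\}.$$

*Proof:* Put $x=\sqrt f$. On the set where the indicator equals one, $|x-x'|\le\eta^2\min(x,x')$. Thus $D\le\eta^4f$, which proves the second bound when $E\log f=-\infty$.

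Otherwise, by homogeneity, assume that $Ef=1$ for the first bound and that $E\log f=0$ for the second. The quantity on the right is then $E\Psi(x)$, where respectively

$$\Psi(x)=2x^2\log x-x^2+1=(x-1)^2+2x(x\log x-x+1),$$

$$\Psi(x)=x^2-1-2\log x=(x-1)^2+2(x-1-\log x).$$

Both $x\log x-x+1$ and $x-1-\log x$ are at least $(x-1)^2/(2\max(x,1))$. So in both cases

$$\Psi(x)\ge(x-1)^2[1+\min(x,1/x)].$$

Let $y$ be $x-1$ truncated to $[-\eta,\eta]$. Since $\Psi$ is monotone on each side of $1$, we have $\Psi(x)\ge(2-\eta)y^2$.

If both $x$ and $x'$ are within $\eta$ of $1$, then $D\le(y-y')^2$. If $|x-1|>\eta$, then $x\le2|x-1|/\eta$, and hence $D\le\eta^4x^2\le4\eta^2\Psi(x)$. Therefore

$$ED\le2Ey^2+8\eta^2E\Psi\le\Big(\frac2{2-\eta}+8\eta^2\Big)E\Psi\le\frac{E\Psi}{1-\eta}.\qquad\square$$

**Lemma 2:** *Fix $\eta$, a stage of length $h=t-s$ for which* (A.2) *and* (A.3) *hold, and a value of its past. Let $\theta$ have any distribution $\nu$, with mean $\bar\theta$ and variance $v=E|\theta-\bar\theta|^2$, and generate the stage under $\theta$. Let $\nu^+$ be the resulting posterior and $v^+$ its expected variance. Put $i=\log(d\nu^+/d\nu)(\theta)$ and $z=E\zeta$. Then*

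$$Ei\ge\tfrac12(1-3\eta)hv^+-z,\tag{3}$$

$$E\big(i-\tfrac12h|\theta-\bar\theta|^2\big)_+\le6\eta hv+2z+2/\eta,\tag{4}$$

$$E\big|i-\tfrac12h|\theta-\bar\theta|^2\big|\le\tfrac12h(v-v^+)+14\eta hv+5z+4/\eta.\tag{5}$$

*If* (A.1) *holds, $r\ge1$, $\eta=1/16$ and $h\le1$, then for a constant $C'$ depending only on $C$,*

$$v^+\le C'(r^2+z)/h.\tag{6}$$

*All four inequalities hold with $z=0$ for an increment of $Y$ of length $h$.*

*Proof:* We may suppose that $z<\infty$. Write $X$ for the observations of the stage and $L(\varphi)$ for their likelihood. Put $\Lambda(\theta,\varphi)=\log[L(\theta)/L(\varphi)]$. By (A.2), $\Lambda$ is integrable, with $E_\theta\Lambda=E_\theta K$.

*Proof of* (4). For a probability measure $\lambda$ on $\Theta$, put $g_j=\exp\int\log f_j(\varphi)\lambda(d\varphi)$. The second bound of Lemma 1 gives

$$\int g_j\,d\mu_j\le\exp\Big\{-\tfrac14(1-\eta)\iint H_j^{\eta^2}d\lambda\,d\lambda\Big\}.$$

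Conditioning successively on the past, we obtain

$$E_\theta\exp\Big\{-\int\Lambda(\theta,\varphi)\lambda(d\varphi)+\tfrac14(1-\eta)\iint H\,d\lambda\,d\lambda\Big\}\le1.\tag{7}$$

Take $\lambda=(1-\eta)\delta_\theta+\eta\delta_\varphi$ and use $x_+\le e^x$. This yields

$$E_\theta\big(\tfrac12(1-\eta)^2H(\theta,\varphi)-\Lambda(\theta,\varphi)\big)_+\le1/\eta.$$

In the same way (A.3) yields

$$E_\theta\big(h|\varphi-\psi|^2-(1-\eta)^2H(\varphi,\psi)\big)_+\le3\eta h|\varphi-\psi|^2+\eta+E_\theta\zeta.\tag{8}$$

These two inequalities bound the negative part of $\Lambda-\frac12h|\theta-\varphi|^2$, and (A.2) bounds its mean. Adding the bounds, we get

$$E_\theta\big(\Lambda(\theta,\varphi)-\tfrac12h|\theta-\varphi|^2\big)_+\le2\eta h|\theta-\varphi|^2+\tfrac32E_\theta\zeta+\tfrac12\eta+1/\eta.\tag{9}$$

Now define $Q$ by

$$i=\int\Lambda(\theta,\varphi)\nu(d\varphi)-\tfrac14(1-\eta)\iint H\,d\nu\,d\nu+Q.$$

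Then $e^Q=G/\bar L$, where $\bar L=\int L\,d\nu$ is the marginal density of $X$ and

$$G=\exp\Big\{\int\log L\,d\nu+\tfrac14(1-\eta)\iint H\,d\nu\,d\nu\Big\}.$$

By (7) with $\lambda=\nu$, the function $G$ has integral at most one. Hence $EQ_+\le Ee^Q\le1$. Finally,

$$\tfrac12h|\theta-\bar\theta|^2=\tfrac12h\int|\theta-\varphi|^2\nu(d\varphi)-\tfrac14h\iint|\varphi-\psi|^2\nu(d\varphi)\nu(d\psi).$$

Subtract this identity from the expression for $i$, and apply (8) and (9). This proves (4).

*Proof of* (3). The mutual information $J=Ei$ between $\theta$ and $X$ is finite by (4). For a function $f$ of the parameter, put

$$\operatorname{Ent}_\lambda f=\inf_{c>0}\int[f\log(f/c)-f+c]\,d\lambda.$$

This is concave in $\lambda$, and the infimum is attained at $c=\int f\,d\lambda$. If $\lambda_j$ is the posterior just before $X_j$ is observed, the chain rule gives

$$J=E\sum_j\int\operatorname{Ent}_{\lambda_j}f_j\,d\mu_j,$$

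where the sum runs over the stage.

The function $f_j$ and the event that $j$ belongs to the stage are both known at time $j-1$. On that event, $\lambda_j=E[\nu^+\mid\mathcal A_{j-1}]$. By concavity, replacing every $\lambda_j$ by the final posterior $\nu^+$ cannot increase the expectation. The first bound of Lemma 1 now gives

$$J\ge\tfrac14(1-\eta)EH(\theta,\theta'),\tag{10}$$

where, given $X$, the points $\theta$ and $\theta'$ are independent with distribution $\nu^+$.

The point $\theta'$ depends on $X$, so (A.3) cannot be applied directly. Let $P^*$ be the distribution under which $(\theta,\theta')$ has its actual law and $X$ is then generated from $\theta$ alone. Writing $\mathsf I$ for mutual information, the Kullback–Leibler divergence of the actual law of $(\theta,\theta',X)$ from $P^*$ is

$$\mathsf I(\theta';X\mid\theta)\le \mathsf I(\theta';X,\theta)=\mathsf I(\theta';X)=J.$$

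Thus $EF\le J+\log E^*e^F$ for every integrable $F$. Take for $F$ the exponent in (A.3), with $(\varphi,\psi)=(\theta,\theta')$. Since $E|\theta-\theta'|^2=2v^+$, we obtain

$$EH(\theta,\theta')\ge2(1-\eta)hv^+-z-\eta J.$$

With (10) this gives $(1+\eta/4)J\ge\frac12(1-\eta)^2hv^+-z/4$, and (3) follows.

*Proof of* (5) *and* (6). Inequality (5) follows from (3), (4) and the identity $|x|=2x_+-x$.

For (6), partition $\Theta$ according to the cover in (A.1). Then $J$ is at most $Cr^2$ plus the conditional mutual information given the cell containing $\theta$. Within a cell the variance is at most $C^2r^2$. So (4) bounds the conditional information by $C^2r^2+2z+32$. Now use (3).

*The Gaussian case.* Divide the increment into $q$ equal steps. Then $K(\theta,\varphi)=\frac12h|\theta-\varphi|^2$. The log-likelihood ratio $\xi$ of one step is $N(-\sigma^2/2,\sigma^2)$, with $\sigma^2=h|\varphi-\psi|^2/q$, and

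$$4E\big[(e^{\xi/2}-1)^2I(|\xi|\le\eta^2)\big]\sim\sigma^2\qquad(\sigma\to0).$$

As $\Theta$ is bounded, (A.2) and (A.3) hold with $\zeta=0$ when $q$ is large. The subdivision does not change the posterior. $\square$

**Lemma 3:** *For each $a>0$ we have $M(s,u)=O(r^2)$, uniformly over $s+u\ge a$. If $p\ne(0,0)$ is fixed and $p'$ is $p+(h,0)$ or $p+(0,h)$, then*

$$\tfrac12hM(p')-o(r^2)\le E[\iota(p')-\iota(p)]\le\tfrac12hM(p)+o(r^2),\tag{11}$$

$$E\big|\iota(p')-\iota(p)-\tfrac12h|\theta-\bar\theta(p)|^2\big|\le\tfrac12h[M(p)-M(p')]+o(r^2).\tag{12}$$

*Proof:* The first assertion follows from (6) and the monotonicity of $M$. For the others, condition on all that is observed at $p$ and apply (3)–(5) with $\nu=\nu_p$. Take expectations, divide by $r^2$, let $n\to\infty$, and then let $\eta\to0$. $\square$

*Proof of Theorem 1:* Put $c=t+u$, and let $M^*=O(r^2)$ bound $M$ at all points whose coordinates have sum at least $c$. Fix an integer $L$, put $h=t/L^2$, and set

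$$p_{i,l}=(ih,\ c-ih+lh),\qquad 0\le i\le L^2,\quad0\le l\le L.$$

The two neighbours of $p_{i,l}$ considered in Lemma 3 are $p_{i+1,l+1}$ and $p_{i,l+1}$. The squared error in (12) is the same for both, so

$$E|\iota(p_{i+1,l+1})-\iota(p_{i,l+1})|\le\tfrac12h\big[2M(p_{i,l})-M(p_{i+1,l+1})-M(p_{i,l+1})\big]+o(r^2).$$

Sum over $i<L^2$ and $l<L$. The brackets telescope, and their sum is at most $(2L^2+L)M^*$. Hence

$$\frac1L\sum_{l=1}^{L}E|\iota(t,u+lh)-\iota(0,c+lh)|\le\frac{3tM^*}{2L}+o(r^2).$$

By (12), deleting the shift $lh$ changes each of the two variables by at most $tM^*/L+o(r^2)$ in mean absolute value. The left side of (1) is therefore at most $4tM^*/L+o(r^2)$. Letting $L\to\infty$ proves (1). The convergence is uniform because the sequence of priors was arbitrary.

For the first inequality in (2), use (1) and (11):

$$\tfrac12hM(t,u)\ge E[\iota(0,c+h)-\iota(0,c)]-o(r^2)\ge\tfrac12hB(c+h)-o(r^2).$$

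For the second, apply the same argument to the step from $(t-h,u)$ to $(t,u)$. $\square$

## 4. Moments of estimators

Throughout this section (A.1)–(A.3) are assumed.

**(a) Bayes estimators.** Write $\hat\theta(t)=\bar\theta(t,0)$ and $\tilde\theta(t)=\bar\theta(0,t)$ for the posterior means in $\mathcal E(t)$ and $\mathcal G(t)$. Let

$$\rho(\theta,t)=E_\theta\|\tilde\theta(t)-\theta\|^2$$

be the risk function of the latter. Call $t>0$ *regular* for the sequence of priors if

$$\lim_{h\downarrow0}\limsup_{n\to\infty}\,r^{-2}[B(t-h)-B(t+h)]=0.$$

By Lemma 3 and Helly's theorem, every subsequence has a further subsequence along which all but countably many $t$ are regular. Lemma 5 below shows that every $t$ is regular for finite-dimensional log-concave priors.

**Theorem 2:** *Let the priors be arbitrary and let $t$ be regular. Then for every $m>0$,*

$$E\Big|\,\|\hat\theta(t)-\theta\|^m-\rho(\theta,t)^{m/2}\Big|=o(r^m).\tag{13}$$

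*Every sequence of estimators $S$ in $\mathcal E(t)$ satisfies*

$$\|S-\theta\|^2=\rho(\theta,t)+\big(\|S-\hat\theta(t)\|-\xi\big)^2+\Delta,\qquad E\xi^2+E|\Delta|=o(r^2).\tag{14}$$

*Both statements also hold in $\mathcal G(t)$, with $\tilde\theta$ in place of $\hat\theta$. In particular,*

$$\int\Big|E_\theta\|\hat\theta(t)-\theta\|^m-E_\theta\|\tilde\theta(t)-\theta\|^m\Big|\,\pi(d\theta)=o(r^m).$$

Relation (14) plays the part of a convolution theorem: the error of any estimator is the Bayes error plus an asymptotically orthogonal term. We first establish uniform integrability.

**Lemma 4:** *For all $t>0$ and $m\ge1$, both $E|\hat\theta(t)-\theta|^m$ and $E|\tilde\theta(t)-\theta|^m$ are $O(r^m)$.*

*Proof:* We may take $m$ to be an integer. Divide $(0,\min(t,1)]$ into $q=2m-1$ equal stages, and take $\eta=1/16$. Let $z_i$ be $r^{-2}$ times the conditional expectation of the $i$-th variable $\zeta$, given $\theta$ and the past of that stage.

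Define weights and estimators recursively, starting with $w_0=1$. At the start of stage $i$, reweight the posterior of $\theta$ by $w_{i-1}/(1+z_i)$ and normalise it. With this as the prior, let $S_i$ be the posterior mean after the stage, and put

$$w_i=w_{i-1}\,\frac{1+r^{-2}|S_i-\theta|^2}{1+z_i}.$$

Inequality (6), applied to the reweighted prior, gives $Ew_i\le C''Ew_{i-1}$ with $C''$ independent of $n$. All moments of the $z_i$ are bounded. Hence, by the Cauchy–Schwarz inequality,

$$E\prod_{i=1}^q\big(1+r^{-2}|S_i-\theta|^2\big)^{1/2}\le(Ew_q)^{1/2}\Big(E\prod_{i=1}^q(1+z_i)\Big)^{1/2}=O(1).$$

Let $x$ be the median of the numbers $|S_i-\theta|$. At least $m$ of them are not less than $x$, so $Ex^m=O(r^m)$.

Choose $S$ among the $S_i$ to minimise the radius of a ball about $S$ containing $m$ of the $S_i$. This radius is at most $2x$. Since two majorities intersect, $|S-\theta|\le3x$. Finally, $\hat\theta(t)-S=E[\theta-S\mid\mathcal F_t]$, so

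$$E|\hat\theta(t)-\theta|^m\le2^mE|S-\theta|^m=O(r^m).$$

The same proof applies in $\mathcal G(t)$. $\square$

*Proof of Theorem 2:* Fix $0<h<t$, put $\omega=B(t-h)-B(t+2h)$, and let $p$ be either $(t,0)$ or $(0,t)$. By (2),

$$M(p)-M(p+(0,h))\le\omega+o(r^2).\tag{15}$$

Introduce a further observation $U=hA\theta+W'_h$, where $W'$ is an independent copy of $W$. Mark with a superscript $U$ the quantities computed when $U$ is also given. Since (1) is uniform over priors, it applies conditionally on $U$. Hence

$$E|\iota^U(t,0)-\iota^U(0,t)|+E|\iota(t,0)-\iota(0,t)|=o(r^2).\tag{16}$$

As $A$ has norm at most one, $U$ can be simulated from an increment of $Y$ of length $h$, by applying $A$ and adding independent noise. Thus

$$E\|\bar\theta^U(p)-\bar\theta(p)\|^2\le M(p)-M^U(p)\le\omega+o(r^2).$$

Apply (5) to the Gaussian observation $U$, whose parameter is $A\theta$. Arguing as in Lemma 3, we get

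$$E\big|\iota^U(p)-\iota(p)-\tfrac12h\|\bar\theta(p)-\theta\|^2\big|\le\tfrac12h\omega+o(r^2).$$

Compare the two choices of $p$, using (16):

$$E\Big|\,\|\hat\theta(t)-\theta\|^2-\|\tilde\theta(t)-\theta\|^2\Big|\le2\omega+o(r^2).$$

Since $t$ is regular and $h$ is arbitrary, the left side is $o(r^2)$.

The two errors are conditionally independent given $\theta$. By Jensen's inequality we may therefore replace the second squared error by its conditional mean $\rho(\theta,t)$. This proves (13) for $m=2$, and the triangle inequality gives its Gaussian version. Lemma 4 supplies the uniform integrability needed for all other $m$.

For (14), let $w$ be a vector with $|w|\le1$ which is determined by the observations at $p$. The next increment of $Y$ of length $h$ estimates $\langle\theta,w\rangle$ with mean square error $1/h$. By orthogonality of martingale increments and (15),

$$E\langle\theta-\bar\theta(p),w\rangle^2\le1/h+\omega+o(r^2).$$

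Since $r\to\infty$ and $t$ is regular, the left side is $o(r^2)$.

Put $d=\|S-\bar\theta(p)\|$ and $w=A^*A(S-\bar\theta(p))/d$, with $w=0$ if $d=0$. Set $\xi=\langle\theta-\bar\theta(p),w\rangle$. Then

$$\|S-\theta\|^2=\|\bar\theta(p)-\theta\|^2+(d-\xi)^2-\xi^2,$$

and (14) follows from (13). $\square$

The theorem extends to the power losses considered by Jeganathan (1982).

**Corollary:** *Let $t$ be regular, and let $S$ be a Bayes estimator in $\mathcal E(t)$ for the loss $|S-\theta|^a$, $a\ge1$. Then $E|S-\hat\theta(t)|^m=o(r^m)$ for every $m>0$, and* (13) *holds for $S$.*

*Proof:* Put $d=|S-\hat\theta(t)|/r$ and $e=|\hat\theta(t)-\theta|/r$. Jensen's inequality and the optimality of $S$ give $d\le E[e^a\mid\mathcal F_t]^{1/a}$. So all moments of $d$ are bounded.

Apply Theorem 2 with $A$ the identity. Optimality then gives $E[(e^2+d^2)^{a/2}-e^a]\to0$. Since $e$ is bounded in probability, $d\to0$ in probability, and therefore in every mean. $\square$

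**(b) Risk functions and minimax estimators.** Let $q=q_n$ be any nonnegative functions on $\Theta$. We say that $q$ is *weakly attainable* in a sequence of experiments if some estimators $S$ satisfy

$$\liminf_{n\to\infty}\ \inf_\theta P_\theta\big(\|S-\theta\|\le q(\theta)\big)>0.$$

We say that it is *attainable with all moments* if some estimators $S$ satisfy

$$\sup_\theta E_\theta\big(\|S-\theta\|-q(\theta)\big)_+^m=o(r^m)\qquad\text{for every }m>0.$$

**Theorem 3:** *Let $0<s<t$. If $q$ is weakly attainable in $\mathcal E(s)$ or in $\mathcal G(s)$, then it is attainable with all moments in both $\mathcal E(t)$ and $\mathcal G(t)$.*

*Proof:* Suppose that $S$ attains $q$ with probability at least $c>0$. Fix $m\ge1$ and take any sequence of finitely supported priors. Given a subsequence, pass to a further one for which some $t'\in(s,t)$ is regular.

By (14), applied at time $t'$ in the experiment where $S$ is defined,

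$$c\,E\big(\rho(\theta,t')-q(\theta)^2\big)_+\le E|\Delta|=o(r^2).$$

By (13) and Lemma 4, the posterior mean at time $t'$ therefore has Bayes risk $o(r^m)$ for the loss $(\|\cdot-\theta\|-q(\theta))_+^m$. This holds in both experiments. It follows that the Bayes risk for this loss at time $t$ is $o(r^m)$, uniformly over finitely supported priors.

Fix $\theta_0\in\Theta$. The estimators at time $t$ with values in the closed convex hull of $\Theta$ form a convex, weakly compact subset of the Hilbert-valued space $L^2(P_{\theta_0})$. At time $t$ the measures $P_\theta$ are mutually absolutely continuous. So each risk is a convex continuous function on this set, and hence is weakly lower semicontinuous.

By the minimax theorem (Fan, 1953), the least maximal risk equals the supremum of the Bayes risks over finitely supported priors. Thus there are estimators with maximal risk $o(r^m)$. Letting $m$ increase sufficiently slowly with $n$ gives one sequence which serves for all $m$. $\square$

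Let $R(t)=\inf_S\sup_\theta E_\theta\|S-\theta\|^2$ be the minimax mean square error in $\mathcal G(t)$. Let $R_m^{\mathcal E}(t)$ be the minimax value of $E_\theta\|S-\theta\|^m$ in $\mathcal E(t)$.

**Theorem 4:** *For $0<s<t<u$ and every $m>0$,*

$$R(u)^{m/2}-o(r^m)\le R_m^{\mathcal E}(t)\le R(s)^{m/2}+o(r^m).$$

*If $\Theta$ is convex, then*

$$R_m^{\mathcal E}(t)=R(t)^{m/2}+o(r^m),$$

*and one sequence of estimators attains this for all $m$.*

*Proof:* By (6) and the minimax theorem, $R(s)=O(r^2)$. Chebyshev's inequality then shows that the constant $R(s)^{1/2}+\varepsilon r$ is weakly attainable in $\mathcal G(s)$ for each $\varepsilon>0$. Theorem 3 gives the upper bound.

For the lower bound, we claim that all estimators $S$ in $\mathcal E(t)$ satisfy

$$\inf_\theta P_\theta\big(\|S-\theta\|\le R(u)^{1/2}-\varepsilon r\big)\to0.$$

Otherwise Theorem 3, applied along a subsequence, would give estimators in $\mathcal G(u)$ with root mean square error at most $R(u)^{1/2}-\varepsilon r+o(r)$. This is impossible, and the lower bound follows.

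If $\Theta$ is convex, it contains a translate of $(s/t)^{1/2}\Theta$. Rescaling gives $R(t)\ge(s/t)R(s)$, and likewise $R(u)\ge(t/u)R(t)$. Now let $s\uparrow t$, $u\downarrow t$ and $\varepsilon\downarrow0$ sufficiently slowly. $\square$

*Remark:* The increase of the sample in Theorem 3 cannot be omitted. Let $\Theta$ consist of $\lceil e^{r^2/2}\rceil$ orthogonal vectors of length $r$, and let $A$ be the identity. In $\mathcal G(1)$ the largest noise coordinate is $r+o_P(1)$, so the best rule identifies $\theta$ with probability tending to $1/2$. Thus $q=0$ is weakly attainable in $\mathcal G(1)$, but is not attainable there with all moments. With the uniform prior, the same example shows that regularity cannot be omitted from Theorem 2.

**(c) Random information.** Suppose now that observation ends at a finite stopping time $N$, and put

$$T=\sup\{t:\tau(t)\le N\}.$$

For instance, $N$ may count the individuals in the first generations of a branching process. Since $W$ is independent of $(\theta,T)$, the variable $Y_T/T-\theta$ is mixed normal. We do not assume that $T$ is ancillary or that it converges. We do require that, for all $0<a<b$,

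$$\lim_{h\downarrow0}\limsup_{n\to\infty}\ r^{-2}E\sup_{s,t\in[a,b],\,|s-t|\le h}|\tilde\theta(s)-\tilde\theta(t)|^2=0.\tag{17}$$

**Theorem 5:** *Suppose that* (17) *holds. Put $\hat\theta_N=E[\theta\mid\mathcal A_N]$ and $\Omega=\{\tau(a)\le N<\tau(b)\}$, where $0<a<b$. Then for every $m>0$,*

$$E\Big[\Big|\,\|\hat\theta_N-\theta\|^m-\|\tilde\theta(T)-\theta\|^m\Big|;\ \Omega\Big]=o(r^m).$$

*All $\mathcal A_N$-measurable estimators $S$ satisfy*

$$E\Big[\big(\|\tilde\theta(T)-\theta\|^2-\|S-\theta\|^2\big)_+;\ \Omega\Big]=o(r^2).$$

*If $\Theta$ has diameter $O(r)$ and $\log T$ is bounded in probability, the restriction to $\Omega$ may be removed.*

*Proof:* Since $B(s)-B(t)=E|\tilde\theta(s)-\tilde\theta(t)|^2$ for $s<t$, condition (17) makes every time regular. By Lemma 4 and Doob's inequality, $r^{-1}\sup_{t\ge a}|\tilde\theta(t)-\theta|$ has bounded moments.

Take a grid $a=t_0<\dots<t_l=b$ of mesh $h$. Let $\gamma$ be the largest oscillation of $\|\tilde\theta(t)-\theta\|^2$ over a cell of the grid. By (17) and the Cauchy–Schwarz inequality, $\limsup r^{-2}E\gamma\to0$ as $h\to0$.

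On $\Omega_i=\{\tau(t_{i-1})\le N<\tau(t_i)\}$ we have $t_{i-1}\le T\le t_i$, and $S\,I(\Omega_i)$ is $\mathcal F_{t_i}$-measurable. Theorem 2 at the grid points therefore gives the second assertion.

The estimator which equals $\hat\theta(t_{i-1})$ on $\Omega_i$ is $\mathcal A_N$-measurable. By the optimality of the posterior mean and Theorem 2,

$$E\big[\|\hat\theta_N-\theta\|^2;\Omega\big]\le E\big[\|\tilde\theta(T)-\theta\|^2;\Omega\big]+E\gamma+o(r^2).$$

Together with the second assertion for $S=\hat\theta_N$, this proves the first for $m=2$.

On $\Omega$ we have $\hat\theta_N-\hat\theta(a)=E[\theta-\hat\theta(a)\mid\mathcal A_N]$. So Lemma 4 gives uniform integrability, and the first assertion holds for all $m$. The last assertion follows by letting $a\to0$ and $b\to\infty$. $\square$

**Lemma 5:** *Condition* (17) *holds if each prior is log-concave on a finite-dimensional subspace, whatever its dimension.*

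*Proof:* The posterior covariance $\Gamma_t$ in $\mathcal G(t)$ satisfies $\Gamma_t\le t^{-1}I$, by the variance inequality of Brascamp and Lieb (1976). The filtering equation is $d\tilde\theta(t)=\Gamma_t\,dV_t$, where $V$ is the innovation Brownian motion.

For $t\ge a$ we have $\operatorname{tr}\Gamma_t^2\le a^{-1}\operatorname{tr}\Gamma_t$ and

$$E(\operatorname{tr}\Gamma_t)^2\le E|\theta-\tilde\theta(a)|^4=O(r^4).$$

By Burkholder's inequality, the oscillation of $\tilde\theta$ over an interval of length $h$ in $[a,b]$ has fourth moment $O(h^2r^4)$. Summing over $O(1/h)$ intervals proves (17). $\square$

## 5. Discussion of the assumptions (A.2) and (A.3), with examples

The assumptions can be verified in two ways. The first is a uniform law of large numbers. Suppose that, for each stage and each $\eta$,

$$\sup_{\varphi,\psi}\Big\{\big|K(\varphi,\psi)-\tfrac12(t-s)|\varphi-\psi|^2\big|+\big|H(\varphi,\psi)-(t-s)|\varphi-\psi|^2\big|\Big\}$$

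has an $\mathcal F_t$-measurable majorant which is $o(r^2)$ in every mean, uniformly in $\theta$. This majorant then serves as $\zeta$, whatever the form of the dependence.

The second way involves no supremum inside an expectation. Condition (12) of Jeganathan (1982) bounds conditional Hellinger distances from below, uniformly over the past. The following condition is of the same kind, with a delay and with sharp constants.

**Proposition:** *Let $\tau(t)=\lfloor nt\rfloor$, and suppose that $K_j=o(r^2)$ uniformly over $j$, the past and the parameters. Suppose that for every $\varepsilon>0$ there is an integer $\ell\ge1$ such that, for every $\delta>0$ and all large $n$,*

$$nE_\theta[K_j(\theta,\varphi)\mid\mathcal A_{j-\ell}]\le\tfrac12(1+\varepsilon)|\theta-\varphi|^2,$$

$$nE_\theta[H_j^\delta(\varphi,\psi)\mid\mathcal A_{j-\ell}]\ge(1-\varepsilon)|\varphi-\psi|^2$$

*for all $j\ge\ell$, all parameters and all pasts. Then* (A.2) *and* (A.3) *hold.*

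*Proof:* Take $\varepsilon=\eta/4$ and $\zeta=\ell\sup K_j$. Separating the first $\ell$ terms of a stage gives (A.2).

Choose $\delta\le\eta^2$ so that $4\ell\delta^2/\eta\le\varepsilon$. We have $H_j^\delta\le4\delta^2$, and $e^{-x}\le1-(1-\varepsilon)x$ on $[0,\varepsilon]$. Hence

$$E_\theta\big[e^{-\ell H_j^\delta(\varphi,\psi)/\eta}\mid\mathcal A_{j-\ell}\big]\le\exp\big\{-(1-\varepsilon)^2\ell|\varphi-\psi|^2/(n\eta)\big\}.$$

Discard the first $\ell$ terms of the stage, and divide the rest into residue classes modulo $\ell$. Condition successively within each class, and combine the classes by Hölder's inequality. This gives

$$E_\theta\big[e^{-H(\varphi,\psi)/\eta}\mid\mathcal F_s\big]\le\exp\Big\{-\eta^{-1}(1-\varepsilon)^2\Big(t-s-\frac{\ell+1}n\Big)|\varphi-\psi|^2\Big\},$$

which implies (A.3) for large $n$. $\square$

*Example 1 (Markov chains).* Let $p_0(x,y)$ be a transition density with respect to a probability measure $\mu$, with $c\le p_0\le1/c$ for a fixed $c>0$. Let $\lambda_0$ be its invariant distribution. The state space and $p_0$ may depend on $n$.

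The chain starts from a known state and has transition density $p_0+g$. Here $g$ belongs to any measurably parametrised class with

$$\int g(x,y)\mu(dy)=0,\qquad\sup|g|\le b_n,$$

where $b_n\to0$ arbitrarily slowly. Put $\theta=\sqrt n\,g$ and

$$|\theta|^2=n\iint\frac{g(x,y)^2}{p_0(x,y)}\,\mu(dy)\lambda_0(dx).$$

For fixed $\delta$ and large $n$ the truncation is inactive. For two members $g,g'$ of the class, both $2K_j$ and $H_j^\delta$ then equal

$$(1+O(b_n))\int\frac{(g-g')^2}{p_0}(X_{j-1},y)\,\mu(dy).$$

By Doeblin's argument, the ratio of the $\ell$-step density of $p_0$ to its invariant density tends to one uniformly as $\ell\to\infty$. For fixed $\ell$, the perturbation changes the $\ell$-step density by a factor $1+O(b_n)$. The Proposition therefore applies.

Take first the state space $[0,1]^d$ with Lebesgue measure. Let $g$ range over all functions in a Hölder ball of exponent $\alpha>0$ which satisfy the two constraints above, with $b_n\ge n^{-\alpha/(2\alpha+2d)}$. This class is convex. The standard covering bound gives (A.1) with $r^2=n^{d/(\alpha+d)}$, and the standard lower bound from disjoint bumps shows that $R(1)$ is of order $r^2$. Thus, for the loss $|\cdot|$ or the ordinary $L^2$ loss,

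$$R_m^{\mathcal E}(1)\sim R(1)^{m/2}\qquad\text{for all }m>0,\ \alpha>0,\ d\ge1.$$

Take next a chain with $k$ states and $\mu$ uniform, where $k\to\infty$ and $k^2=o(n)$. If $b_n$ is of order $k/\sqrt n$, then (A.1) holds with $r=k$. So the results apply to such chains with any number $k(k-1)=o(n)$ of parameters.

*Example 2 (stochastic regression).* Let $X_j=(x_j,y_j)$, where

$$y_j=n^{-1/2}\langle\theta,x_j\rangle+\epsilon_j,\qquad\theta\in R^k,\quad|\theta|\le c\sqrt k,$$

with $k\to\infty$ and $k=o(n)$. The regressors are generated from the past by a rule not involving $\theta$, and $|x_j|^2=o(n)$ uniformly. Suppose that for each $\varepsilon>0$ there is a lag $\ell$ such that, for large $n$, all $\theta$ and all unit vectors $w$,

$$\big|E_\theta[\langle w,x_j\rangle^2\mid\mathcal A_{j-\ell}]-1\big|\le\varepsilon,\qquad E_\theta[\langle w,x_j\rangle^4\mid\mathcal A_{j-\ell}]\le C.$$

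Each error $\epsilon_j$ is independent of $x_j$ and the past. The errors have a known, positive, absolutely continuous density with Fisher information one. Assume that the divergence $\kappa(v)$ between this density and its shift by $v$ satisfies $\kappa(v)\le Cv^2$, and that $\kappa(v)\sim v^2/2$ as $v\to0$.

By differentiability in quadratic mean, the truncated Hellinger quantity for a shift $v$ is asymptotic to $v^2$. For $v=n^{-1/2}\langle\varphi-\psi,x_j\rangle$ and fixed $v_0>0$, the fourth moment bound and $k=o(n)$ give

$$E_\theta[v^2I(|v|>v_0)\mid\mathcal A_{j-\ell}]=o(|\varphi-\psi|^2/n)$$

uniformly. So the Proposition applies, and (A.1) holds with $r^2=k$.

Pinsker's theorem for the ball states that $R(1)\sim kc^2/(1+c^2)$. Theorem 4 now gives, for a sample of size $n$ and every $m>0$,

$$\inf_S\sup_{|\theta|\le c\sqrt k}E_\theta|S-\theta|^m\sim\Big(\frac{kc^2}{1+c^2}\Big)^{m/2}.$$
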